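# Path Planning under Time-Dependent Uncertainty in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When edge travel times are uncertain and depend on the time of departure, search with stochastic-dominance pruning finds optimal paths, provided the network is stochastically consistent. That guarantee comes with no useful bound on the number of paths explored. We show that consistency alone permits a subexponential approximation scheme. For routes of $n$ edges, a modified priority-first search comes within a factor $1+\varepsilon$ of optimal while generating a number of paths exponential only in $\sqrt{n/\varepsilon}$, up to logarithmic factors. We then show that the square root is necessary. Among searches that prune without looking ahead, our exponent is optimal up to a constant factor. Under the exponential time hypothesis, it is optimal among all algorithms up to polylogarithmic factors. Finally, we extend the scheme to continuous time and to tail-risk objectives.

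## 1 INTRODUCTION

Shortest-path algorithms are efficient because they keep one path to each intermediate node. With uncertain, time-dependent travel times, one path is not enough, since the best way to reach a node depends on the connections available afterward. Wellman, Ford, and Larson (1995) showed what can be saved. If leaving later never raises the chance of arriving by a given time, then it suffices to keep the stochastically undominated paths. Their main theorem states that the resulting algorithm, PFS-Dominance, is optimal for every nonincreasing utility function. The theorem does not limit the number of paths kept, and its authors left open whether another pruning algorithm could keep fewer.

In this paper we determine how much search the problem requires. Suppose that routes have at most $n$ edges, nodes have at most $d$ outgoing edges, time takes $T$ values, and utilities lie between $1$ and $\rho$. Writing $\lg x=\lceil\log_2x\rceil$, let

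$$a=n\lg d,\qquad b=\frac{\lg T\,\lg\rho}{\varepsilon}.\tag{1}$$

There are up to $2^a$ paths of each length, and we show that PFS-Dominance may expand $2^{\Omega(a)}$ paths. Under the same consistency hypothesis, our algorithm finds a $(1+\varepsilon)$-optimal route in time

$$2^{O(\min\{a,\sqrt{ab}\})}$$

times a polynomial (Theorem 1). It uses approximate dominance, but only at widely spaced depths. We know of no earlier subexponential approximation scheme for consistent networks in general.

Two lower bounds match this result. Over a wide range of the five parameters, every search without lookahead needs $2^{\Omega(\min\{a,\sqrt{ab}\})}$ expansions, whatever its pruning rule (Theorem 2). Under the exponential time hypothesis, no algorithm of any kind improves the power of $n/\varepsilon$ in the exponent (Theorem 3). Both bounds also show that some approximation is unavoidable if the search is to be this small.

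The next section defines the problem. Sections 3 and 4 develop the pruning relation and the algorithm, and Sections 5 and 6 prove the lower bounds. We close with related work and extensions.

## 2 PATH PLANNING IN CONSISTENT NETWORKS

A network is a directed graph with $V$ nodes and out-degree at most $d$, where $d\ge2$. Parallel edges are allowed. Times belong to a set $\mathcal T$ of $T\ge2$ real numbers; Section 8 treats continuous time. A traveler who enters edge $e$ at time $t$ leaves it at a random time $A_e(t)\ge t$. Given $t$, this time is independent of the earlier journey. The input lists these distributions as tables of rational probabilities.

Following Wellman, Ford, and Larson, we call the network *stochastically consistent* if, for every edge $e$, all $t\le t'$, and all $z$,

$$\Pr(A_e(t)\le z)\ \ge\ \Pr(A_e(t')\le z).\tag{2}$$

Equivalently, $t\mapsto E f(A_e(t))$ is nonincreasing whenever $f$ is.

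A *path* starts at a given origin at a given time and is fixed before departure. A *route* is a path to the destination with at most $n$ edges, and we assume that one exists. Paths may repeat nodes. By (2), deleting a cycle cannot make arrival stochastically later, so taking $n=V-1$ imposes no restriction. We write $X_P$ for the arrival time of path $P$, $F_P$ for its distribution function, and $f(P)$ for $Ef(X_P)$.

Fix $\rho\ge2$. A *$\rho$-utility* is a nonincreasing function $u:\mathcal T\to[1,\rho]$, and a *$\rho$-cost* is a nondecreasing function $c:\mathcal T\to[1,\rho]$. Route $Q$ is *$(1+\varepsilon)$-optimal* for $u$ if $(1+\varepsilon)u(Q)\ge u(P)$ for every route $P$.

This formulation includes additive error. Adding $1$ to a utility with values in $[0,1]$, such as a deadline indicator, gives a $2$-utility. A $(1+\varepsilon)$-optimal route then loses at most $2\varepsilon$ in expected utility. It also includes relative error in expected arrival time, because $c(t)=t$ is a $T$-cost when $\mathcal T=\{1,\dots,T\}$.

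To see why undominated paths can be numerous, suppose we reach a junction at 9:00 or at 10:00, with equal probability. Two roads lead to the station. The first takes ten minutes at 9:00 and thirty at 10:00, and the second does the opposite. If the morning trains leave at 9:15 and 10:35, the first road is better. If they leave at 9:35 and 10:15, the second is better. A search that has not yet seen the timetable must keep both. A series of $m$ such junctions, each affecting its own pair of possible hours, yields $2^m$ incomparable paths.

Each of these choices matters little when $m$ is large, which suggests discarding nearly dominated paths. The difficulty is that the resulting losses accumulate along the route.

## 3 APPROXIMATE DOMINANCE

Let $P$ and $Q$ end at the same node, and let $\lambda\ge1$. We say that $Q$ *$\lambda$-covers* $P$ if

$$\lambda u(Q)\ge u(P)\quad\text{and}\quad c(Q)\le\lambda c(P)$$

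for every $\rho$-utility $u$ and every $\rho$-cost $c$. For $\lambda=1$ this is stochastic dominance. To test the relation, define

$$\alpha_P(z)=1+(\rho-1)F_P(z),\qquad \beta_P(z)=1+(\rho-1)(1-F_P(z)).$$

**Lemma 1** *In a stochastically consistent network:*

1. *If $Q$ $\lambda$-covers $P$ and $Q'$ $\lambda'$-covers $Q$, then $Q'$ $\lambda\lambda'$-covers $P$.*
2. *If $Q$ $\lambda$-covers $P$, then the extension $Qe$ $\lambda$-covers $Pe$ for every outgoing edge $e$.*
3. *$Q$ $\lambda$-covers $P$ iff, for every $z\in\mathcal T$,*

$$\lambda\alpha_Q(z)\ge\alpha_P(z)\quad\text{and}\quad\beta_Q(z)\le\lambda\beta_P(z).\tag{3}$$

*Proof*: The first part follows from the definition.

For the second, let $u'(t)=Eu(A_e(t))$. By consistency, $u'$ is again a $\rho$-utility, and we have $u(Pe)=u'(P)$ and $u(Qe)=u'(Q)$. The same argument applies to costs.

For the third, $\alpha_P(z)$ is the expectation of the step utility $1+(\rho-1)\mathbf 1[t\le z]$. Every $\rho$-utility is a convex combination of these steps and the constant $1$. Likewise, $\beta_P(z)$ is the expectation of a step cost, and every $\rho$-cost is a convex combination of step costs and the constant $\rho$. The covering inequalities are linear in the objective and hold for constants. QED.

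Because distribution functions are monotone, there cannot be many that differ substantially from one another.

**Lemma 2** *Let $0<\delta\le1$. A sequence of paths to one node, none of which is $(1+\delta)$-covered by an earlier one, has at most $T^{2\lg\rho/\delta}$ members.*

*Proof*: Let $k=\lfloor\lg\rho/\delta\rfloor$. Associate with $P$ the two sequences $\lfloor\log_{1+\delta}\alpha_P(z)\rfloor$ and $\lfloor\log_{1+\delta}\beta_P(z)\rfloor$, where $z$ ranges over all times but the last. At the last time, all paths agree.

The first sequence is nondecreasing and the second is nonincreasing. Their entries lie in $\{0,\dots,k\}$, since $\log_2(1+\delta)\ge\delta$. Each is therefore determined by how many of its entries are at least $i$, for $i=1,\dots,k$. This leaves at most $T^{2k}$ pairs of sequences. Two paths with the same pair satisfy (3) in both directions with $\lambda=1+\delta$, so no pair can occur twice. QED.

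The usual approach would be to prune after every edge, with $\delta$ of order $\varepsilon/n$. Lemma 2 would then allow $2^{O(nb)}$ paths, a bound no better than enumeration when $d\le T$. If we prune approximately only after every $L$ edges, we can afford a tolerance $L$ times larger. The bound falls to $2^{O(nb/L)}$, at the price of growth by a factor $d^L$ between prunings. Balancing the two produces the square root.

## 4 PRIORITY-FIRST SEARCH WITH CHECKPOINTS

For $0<\varepsilon\le1$, set

$$L=\left\lceil2\sqrt{nb/\lg d}\,\right\rceil,\qquad\delta=\frac{\varepsilon L}{2n}.$$

The *depth* of a path is its number of edges. A depth $j\le n$ is a *checkpoint* if it is a positive multiple of $L$. Let $\lambda_j=1+\delta$ at checkpoints and $\lambda_j=1$ at other depths. The algorithm, **PFS-Checkpoint**, is as follows.

**Input**: a network, an origin and starting time, a destination, the parameters $n,\rho,\varepsilon$, and a $\rho$-utility $u$.

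**Output**: a route.

**Data structures**:

- A priority queue of paths, in which $P$ has priority $u(P)$. Ties are broken lexicographically.
- A list of *closed* paths for each pair of a node and a depth.

**Procedure**:

1. Place the empty path on the queue.
2. If the queue is empty, or some closed route has expected utility at least the highest priority on the queue, return the best closed route. Otherwise remove the highest-priority path $P$.
3. Let $P$ end at node $v$ and have depth $j$. If a path on the list for $(v,j)$ $\lambda_j$-covers $P$, discard $P$ and go to step 2. Otherwise add $P$ to that list.
4. If $j<n$, place every one-edge extension of $P$ on the queue. Go to step 2.

In a *complete run*, we stop only when the queue is empty, and return all closed routes.

**Theorem 1** *If the network is stochastically consistent, then PFS-Checkpoint returns a $(1+\varepsilon)$-optimal route. A complete run returns a set that contains, for every route $P$, a route that $(1+\varepsilon)$-covers $P$. In either case, the number of nonempty paths generated is at most*

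$$nVd\cdot2^{\min\{a,\,4\sqrt{ab}\}},$$

*and the running time is $2^{O(\min\{a,\sqrt{ab}\})}$ times a polynomial in $n$ and the input length.*

*Proof*: We first establish the accuracy of a complete run, then show that early termination loses nothing, and finally count paths.

Let $P_j$ be the prefix of depth $j$ of a route $P$. We claim that some closed path $Q_j$ of depth $j$ covers $P_j$ with factor $\lambda_1\cdots\lambda_j$. The empty path serves for $j=0$. Given $Q_{j-1}$, let $e$ be the $j$th edge of $P$. The algorithm generates $Q_{j-1}e$, and either closes it or finds a closed path of depth $j$ that $\lambda_j$-covers it. The first two parts of Lemma 1 complete the induction. There are at most $n/L$ checkpoints, so the final factor is at most

$$(1+\delta)^{n/L}\le\exp(\varepsilon/2)\le1+\varepsilon.$$

Now suppose that step 2 stops the search early. Any route closed later in the complete run equals or extends a path currently on the queue. Time never decreases, so the expected utility of that route is at most the current highest priority. The route returned is thus as good as any found by the complete run.

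It remains to count. If there is a checkpoint, then $L\le n$ and $\delta\le1/2$. By Lemma 2, each closed list at a checkpoint has size at most

$$T^{2\lg\rho/\delta}\le2^{4nb/L}\le2^{2\sqrt{ab}}.$$

Every closed path extends either the empty path or a closed checkpoint path by at most $L-1$ edges, and $d^{L-1}\le2^{2\sqrt{ab}}$. Hence at most $V2^{4\sqrt{ab}}$ paths are closed at any one depth. Their number is also at most $d^n\le2^a$. Multiplying by $d$ successors and $n$ depths gives the stated bound.

Each generated path is compared, using (3), with at most that many others. The probabilities involved arise from products of at most $n$ input matrices, so they have polynomial bit length. QED.

With no checkpoints, the accuracy argument gives exact optimality, which is the guarantee of Wellman, Ford, and Larson. With checkpoints, a single complete run serves all $\rho$-utilities and $\rho$-costs at once. For example, when $d$ is bounded and $T$ is polynomial in $n$, it approximates the best on-time probability for every deadline within $\varepsilon$, in time $2^{O(\sqrt{(n\log n)/\varepsilon})}$ times a polynomial.

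## 5 THE LIMITS OF PRUNING

To prove that the square root is necessary, we construct networks in which losses really do accumulate. In the basic case, a route makes about $\sqrt n$ groups of $\sqrt n$ choices. Getting one group wrong costs about $1/\sqrt n$, and no later choice repairs the loss.

### 5.1 THE TEST NETWORK MODEL

A *chain* has nodes $0,1,2,\dots$, with the first as origin and the last as destination. Consecutive nodes are joined by a *link* consisting of one or more parallel edges. We can lengthen a chain without effect by appending edges that take no time.

A *test* of size $N$ and range $M$ is a sequence of links, together with a weight vector $w_e$ for each edge and a threshold vector $\tau$. These vectors have nonnegative integer coordinates, indexed by the residues modulo $N$. We require that for every choice of one edge per link, the sum $w$ of the chosen vectors has all coordinates below $M$. The choice *violates* coordinate $i$ if $w(i)>\tau(i)$.

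To turn a test into travel times, write a time as $x+r/M$, with an integer *slot* $x$ and an *offset* $r\in\{0,\dots,M-1\}$. Edge $e$ acts deterministically:

$$(x,r)\ \mapsto\ \bigl(x,\ \min\{M-1,\ r+w_e(x\bmod N)\}\bigr).\tag{4}$$

The test is followed by a single *exit edge*:

$$(x,r)\ \mapsto\ \bigl(x+1+\mathbf 1[r>\tau(x\bmod N)]+\xi,\ 0\bigr).\tag{5}$$

Here $\xi$ is a fresh binomial variable with $K$ trials and success probability $1/2$. Thus the traveler's slot selects a coordinate, and violating that coordinate costs one extra slot.

These edges are stochastically consistent. Map (4) is nondecreasing within each slot and never leaves the slot. For fixed $\xi$, map (5) is also nondecreasing within each slot. Its latest result from slot $x$ is at most $x+2+\xi$, and its earliest from slot $x+1$ is at least $x+2+\xi$. Neither map decreases time. To make $\mathcal T$ finite, we cap times at an integer no smaller than the latest reachable time. This preserves both properties and changes no arrival distribution of a path.

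Fix an integer $g\ge1$. A *block* consists of an *entry edge*, which adds an independent delay in $\{0,\dots,N-1\}$, followed by $R$ tests with their exit edges. Within a block we use

$$K=32g^2R.$$

A way through the block is *good* if it violates nothing. It is *bad* if it violates at least $N/g$ coordinates in every test.

### 5.2 PATH COSTS

Fix a way through a block that is entered with offset zero. Let $\phi_s(x)$ indicate that coordinate $x\bmod N$ is violated in test $s$. If $X_0$ is the slot after the entry edge, the slots after successive exit edges satisfy

$$X_s=X_{s-1}+1+\phi_s(X_{s-1})+\xi_s .$$

The total penalty is $D=\sum_{s=1}^R\phi_s(X_{s-1})$, which lies between $0$ and $R$.

A bad route might try to use its early penalties to herd the traveler into a few slots, and then satisfy just those coordinates. The noise prevents this. It makes the penalties statistically hard to detect, while its own total standard deviation is only $O(gR)$.

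**Lemma 3** *If $X_0$ is uniform modulo $N$, then every bad way through the block has $ED\ge3R/(4g)$.*

*Proof*: Define the process without penalties by $Y_0=X_0$ and $Y_s=Y_{s-1}+1+\xi_s$. Each $Y_s$ is uniform modulo $N$, so $E\phi_s(Y_{s-1})\ge1/g$. We show that the two trajectories have nearly the same law.

The Hellinger affinity of distributions $\pi$ and $\pi'$ is $\sum_j\sqrt{\pi_j\pi'_j}$. Let $\pi_j=\Pr(\xi=j)$, and let $I$ be binomial with $K+1$ trials and success probability $1/2$. For $0\le j\le K+1$,

$$\pi_j+\pi_{j-1}=2\Pr(I=j),\qquad\frac{\pi_{j-1}}{\pi_j+\pi_{j-1}}=\frac j{K+1}.$$

The geometric mean is at least the harmonic mean, so the affinity of $\xi$ and $\xi+1$ is at least

$$\sum_{j=0}^{K+1}\frac{2\pi_j\pi_{j-1}}{\pi_j+\pi_{j-1}}=\frac{4E[I(K+1-I)]}{(K+1)^2}=\frac K{K+1}.$$

From any common slot, the next-step laws of $X$ and $Y$ are either equal or shifted by one. Summing over the last step, then the preceding step, and so on, we find that the trajectory laws have affinity $\mathcal A\ge(K/(K+1))^R$. By the Cauchy–Schwarz inequality, their total variation distance is at most

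$$\sqrt{1-\mathcal A^2}\le\sqrt{2R/(K+1)}\le\frac1{4g}.$$

Therefore $E\phi_s(X_{s-1})\ge3/(4g)$ for each $s$. QED.

Next we convert this delay into a loss of utility.

**Lemma 4** *For each $g$ there is a rational $\theta>0$ with the following property. Let $\nu\ge1/\theta$, $0<\varepsilon\le\theta$, and $\rho\ge2$. Then there are an integer $R\ge1$ and an even integer $N$ satisfying*

$$RN\le\nu,\qquad N\ge36g^2R,\qquad N\ge\theta\min\left\{\nu,\sqrt{\nu\lg\rho/\varepsilon}\right\},\tag{6}$$

*together with an entry distribution, a $\rho$-utility $u$, and a number $U$, such that for any $R$ tests of size $N$ and range $M$, in the block started at time $0$:*

1. *at most $3RNM$ time values are needed;*
2. *every good route has expected utility $U$;*
3. *every bad route has expected utility at most $(1-\varepsilon)U$.*

*Proof*: We begin with the parameters. Put $C=36g^2$ and

$$J=\left\lfloor\frac1{C\varepsilon}\right\rfloor,\quad W=\left\lfloor\frac{J\lg\rho}9\right\rfloor,\quad R=\left\lceil\sqrt{\nu/W}\right\rceil,\quad N=2\left\lfloor\frac\nu{2R}\right\rfloor,\quad B=JR.$$

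For small enough $\theta$, we have $J\ge C$, $\min\{\nu,W\}\ge8C$, and $W\ge\lg\rho/(36C\varepsilon)$. Since $R\le2\max\{1,\sqrt{\nu/W}\}$, it follows that $\nu/R^2\ge2C$. Hence

$$N\ge\frac{\nu}{2R}\ge CR\qquad\text{and}\qquad N\ge\tfrac14\min\{\nu,\sqrt{\nu W}\}.$$

Also $N\le\nu/R\le WR$. This proves (6), after reducing $\theta$ if necessary. No reachable time exceeds $N+R(K+2)\le N+CR^2\le2RN$, which proves the first assertion.

Let $q=1+1/B$. The entry distribution is $\Pr(X_0=x)=q^x/Z$ for $0\le x<N$, where $Z$ normalizes. Let $\mu=R+RK/2$, write $\operatorname{clip}(y)=\min\{3N,\max\{0,y\}\}$, and define

$$u(t)=q^{\operatorname{clip}(2N+\mu-\lfloor t\rfloor)}.$$

This is a $\rho$-utility, because $3N\ln q\le3W/J\le(\lg\rho)/3\le\ln\rho$.

Let $S=\sum_s\xi_s-RK/2$ be the centered noise, which has variance $8g^2R^2$. A route arrives at time $\mu+X_0+S+D$. Good routes have $D=0$, so their expected utility is

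$$U=E\,q^{\operatorname{clip}(2N-X_0-S)},$$

regardless of the tests.

We next bound $U$ from above. Put $\Lambda=Nq^{2N}/Z$. The exponent defining $U$ is at most $2N-X_0+|S|$, and $S$ is symmetric and independent of $X_0$. Using $\cosh y\le\exp(y^2/2)$ and $B\ge CR$, we obtain

$$U\le\Lambda\,Eq^{|S|}\le2\Lambda\,E\exp(S/B)\le2\Lambda\exp\!\left(\frac{RK}{8B^2}\right)\le3\Lambda.\tag{7}$$

Now consider a bad route $P$. Let $\mathcal G$ be the event $|S|\le6g^2R$. By Chebyshev's inequality, it fails with probability at most $1/(4g)$. Both $R$ and $6g^2R$ are at most $\min\{N/2,B\}$. Thus on $\mathcal G$, neither $2N-X_0-S$ nor $2N-X_0-S-D$ is clipped, and

$$q^{-S}\ge q^{-B}\ge\frac13,\qquad1-q^{-D}\ge\frac D{B+D}\ge\frac D{2B}.$$

Outside $\mathcal G$, the penalty still cannot increase utility.

Let $\hat E$ denote expectation when $X_0$ is uniform on $\{0,\dots,N-1\}$. The factor $q^{X_0}$ in the entry distribution cancels the factor $q^{-X_0}$ in the utility. By Lemma 3,

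$$U-u(P)\ \ge\ \Lambda\,\hat E\bigl[q^{-S}(1-q^{-D})\mathbf 1_{\mathcal G}\bigr]\ \ge\ \frac\Lambda{6B}\left(\frac{3R}{4g}-\frac R{4g}\right)=\frac\Lambda{12gJ}.$$

By (7), this is at least $U/(CJ)\ge\varepsilon U$. QED.

In particular, if a good route exists, then no bad route is $(1+\varepsilon)$-optimal.

### 5.3 FORWARD SEARCH

Call a possibly randomized search on chains *forward* if it satisfies two conditions.

1. It returns a route only after expanding all of that route's proper prefixes.
2. The paths it expands at node $i$ form an initial segment of an ordering determined by the parameters, the time set, the utility, its random bits, and the first $i$ links.

The length of the segment may depend on the entire network, and computation is unrestricted.

PFS-Dominance, with a fixed tie-breaking order, and PFS-Checkpoint are both forward. In each, the links beyond node $i$ affect the search up to that node only by determining when it stops. They remain forward if we prune paths dominated by convex combinations of other paths closed at the same node, as Wellman, Ford, and Larson suggest. The same is true of any other rule that compares the paths reaching a node.

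**Theorem 2** *There is an absolute constant $c_0>0$ for which the following holds. Let $d,\rho\ge2$, $0<\varepsilon\le c_0$, and*

$$\max\{3n,d\}^2\le T\le d^{c_0n}.$$

*Consider consistent chains with $n$ links, out-degree at most $d$, at most $T$ times, and a $\rho$-utility. Suppose a forward search returns a $(1+\varepsilon)$-optimal route with probability at least $2/3$ on each of them. Then on one of them, with probability at least $1/2$, it expands more than*

$$2^{c_0\min\{a,\sqrt{ab}\}}$$

*paths.*

*Proof*: Each test will ask the route to spell a secret word that is revealed only by the exit edge.

Let $p=\lfloor\log_d\sqrt T\rfloor\ge1$ and $M=d^p$, so that $T^{1/4}\le M\le T^{1/2}$. Let $\nu=n/p$. Then

$$n\ \ge\ \nu\ \ge\ \frac{2n\log_2 d}{\log_2T}\ \ge\ \max\left\{\frac2{c_0},\frac a{\lg T}\right\}.$$

For small $c_0$, we therefore have $M\ge16$, and Lemma 4 applies with $g=4$. Take its $R$ and $N$, and put $m=N/2$.

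A test has $mp$ links of $d$ edges each. The chosen edges give the base-$d$ digits of a word $y\in\{0,\dots,M-1\}^m$, with positions $0,\dots,m-1$. Choosing value $h$ for the digit of weight $d^j$ in $y_i$ adds $hd^j$ to coordinate $2i$ and $(d-1-h)d^j$ to coordinate $2i+1$. The totals in these coordinates are $y_i$ and $M-1-y_i$.

For a secret word $y^*$, set the corresponding thresholds to $y^*_i$ and $M-1-y^*_i$. The number of violated coordinates is then the number of positions where $y$ and $y^*$ differ. A good route always exists.

The block has $1+R(mp+1)\le RNp\le n$ links, which we pad to $n$. It uses at most $3RNM\le3n\sqrt T\le T$ times.

Choose the $R$ secrets independently and uniformly. At the node just before the exit edge of test $s$, consider the first $\lfloor M^{m/8}\rfloor$ paths in the search's ordering. They are independent of secret $s$. The word that any one of them spells in this test agrees with the secret in at least half its positions with probability at most

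$$2^mM^{-m/2}\le M^{-m/4}.$$

The probability that this happens for any of these paths, in any test, is at most $RM^{-m/8}\le R2^{-m/2}<1/6$, because $m\ge288R$.

Outside that event, a search that expands at most $M^{m/8}$ paths can return only a bad route. The search must therefore expand more than $M^{m/8}$ paths with probability at least $2/3-1/6$. Some fixed choice of secrets attains this probability. Finally, (6) and $\nu\ge a/\lg T$ give

$$\log_2M^{m/8}\ \ge\ \frac{N\lg T}{128}\ \ge\ \frac\theta{128}\min\{a,\sqrt{ab}\}.$$

QED.

In this parameter range, the factor $nVd$ in Theorem 1 is at most $T^2$ on chains, and $\lg T=O(\min\{a,\sqrt{ab}\})$. The best forward search thus has worst-case size $2^{\Theta(\min\{a,\sqrt{ab}\})}$, and PFS-Checkpoint attains it.

Taking $\varepsilon\le1/a$ shows that every exact forward search requires $d^{\Omega(n)}$ expansions. This applies to PFS-Dominance, with or without convex-combination pruning.

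## 6 PLANNING WITH LOOKAHEAD

Theorem 2 does not cover algorithms that inspect the remainder of the network, such as A\* with an informed heuristic. For those we need a complexity assumption. We use two published results.

- The *exponential time hypothesis* (ETH) implies that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ (Impagliazzo, Paturi, & Zane 2001).
- There are integer constants $g_0,\kappa_0$ and a polynomial-time reduction taking a 3-CNF formula with $\ell$ clauses to one with $N_0=O(\ell\log^{\kappa_0}\ell)$ clauses, with the following property. If the first formula is satisfiable, so is the second. Otherwise, every assignment falsifies at least a fraction $1/g_0$ of the second formula's clauses (Dinur 2007, building on Ben-Sasson & Sudan 2008).

**Theorem 3** *There are constants $\theta>0$ and $\kappa$ such that the following hold for consistent chains with $n$ links, $d=2$, and $T=O(n)$. Running times omit polynomial factors in the input length.*

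1. *Fix a rational $\gamma\in[0,1]$, and let $\varepsilon=\theta/\lceil n^\gamma\rceil$. Under ETH, no algorithm finds $(1+\varepsilon)$-optimal routes for $2$-utilities in time $2^{O(\sqrt{n/\varepsilon}/\log^\kappa n)}$.*
2. *Fix $0<\eta<1/2$. Given a deadline, it is NP-hard to distinguish the case where some route is on time with probability at least $1-\eta$ from the case where every route is on time with probability at most $\eta$. Under ETH, this cannot be done in time $2^{O(\sqrt n/\log^\kappa n)}$.*

*Proof*: We encode the reduced formula as a test, and repeat that test throughout the network.

Let $g=2g_0$ and $\kappa=\kappa_0+1$. For any $N\ge N_0$, assign the clauses cyclically to the $N$ coordinates, so that each occurs at least $N/(2N_0)$ times. Use one link for each of the at most $3N$ variables, with one edge for each truth value. The weight of an edge at a coordinate is the number of literals that it makes false in the corresponding clause. The threshold is one less than the number of literals in the clause, and $M=4$.

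A coordinate is violated exactly when its clause is falsified. If the formula is satisfiable, there is a good route. Otherwise every route is bad, even if it uses different assignments in different tests.

For the first part, take $\theta$ from Lemma 4 and apply that lemma with $\nu=n/5$ and $\rho=2$. By (6), $N=\Omega(n^{(1+\gamma)/2})$. We can therefore choose $n=\Theta(N_0^{2/(1+\gamma)})$ so that $N\ge N_0$. The block has at most $1+R(3N+1)\le5RN\le n$ links and at most $12RN\le3n$ times. Its probabilities and utilities are rational and computable in polynomial time.

If the formula is satisfiable, a $(1+\varepsilon)$-optimal route is not bad. Otherwise every route is bad. Checking the returned route therefore decides satisfiability. Since $\sqrt{n/\varepsilon}=O(N_0)$, the assumed running time is $2^{O(N_0/\log^\kappa N_0)}=2^{o(\ell)}$, contrary to ETH.

For the second part, take $R=N=N_0$. Connect $G=\lceil160g^4/\eta\rceil$ blocks in series, each with a uniform entry delay. The numbers of links and times are both $O(N^2)$, and we pad so that $n=\Theta(N^2)$.

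Write the arrival time as $Y+D$, where $D$ is the sum of all penalties. The law of $Y$ does not depend on the route, and

$$\operatorname{Var}Y\le G(N^2+8g^2N^2)\le9g^2GN^2.$$

Let $\Delta=GN/(4g)$, and set the deadline at $EY+\Delta$. Chebyshev's inequality gives $\Pr(|Y-EY|\ge\Delta)\le144g^4/G$. A good route is thus on time with probability at least $1-\eta$.

Now fix a route that is bad in every block. After each entry edge, the slot modulo $N$ is uniform and independent of the journey before that edge. The penalty in a block depends only on this residue and the block's own noise. The block penalties are therefore independent, and $\operatorname{Var}D\le GN^2$. Lemma 3 gives $ED\ge3\Delta$, so $\Pr(D\le2\Delta)\le16g^2/G$.

Arriving on time requires $D\le2\Delta$ or $Y\le EY-\Delta$, and so has probability at most $160g^4/G\le\eta$. The reduction takes polynomial time and has $\sqrt n=O(N_0)$, which proves both claims. QED.

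On the networks of the first part, Theorem 1 gives time $2^{O(\sqrt{(n\log n)/\varepsilon})}$. Under ETH, lookahead can therefore gain at most a polylogarithmic factor in the exponent.

The same test shows that the square root depends on consistency. Use a single test with uniform entry, and let its exit edge send violators past the deadline while everyone else arrives on time. This edge breaks (2). The best on-time probability is either $1$ or at most $1-1/g$, and now $n=O(N_0)$. Without consistency, ETH thus excludes time $2^{O(n/\log^\kappa n)}$ even for a fixed small error.

## 7 RELATED WORK

Hall (1986) introduced the fastest-path problem with random, time-dependent travel times. The closest predecessor of this paper is Wellman, Ford, and Larson (1995), from whom we take the consistency condition, the priority-first framework, and the argument that dominance survives extension by an edge.

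Later work developed exact methods in several directions. These include heuristic search (Wurman & Wellman 1996), label correction (Miller-Hooks & Mahmassani 2000; Nie & Wu 2009), path ranking (Nielsen, Andersen, & Pretolani 2014), and general dominance-respecting risk measures (Li, Weng, & Karabasoglu 2017). Exact path planning in stochastic time-dependent networks is known to be NP-hard (Pretolani 2000). Approximate dominance has been used as a heuristic by Bard and Bennett (1991) and by Chang, Nozick, and Turnquist (2005). To our knowledge, this literature contains no subexponential worst-case bound with an accuracy guarantee for all consistent networks.

Stronger guarantees are available when edge times are independent of departure time. Nikolova et al. (2006) give a quasi-polynomial algorithm for Gaussian edges. Li and Deshpande (2011) and Li and Yuan (2013) give polynomial-time additive schemes for suitably regular utilities. These methods treat arrival time as a sum of independent variables. Theorem 3 shows that polynomial-time schemes do not extend to consistent networks with general monotone utilities unless P = NP.

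Trimming labels by approximate dominance is standard in multiobjective optimization (Warburton 1987; Papadimitriou & Yannakakis 2000). Applied with one objective per time value, it gives bounds exponential in $T$. Representing a monotone function by the points where it crosses geometric levels, as in Lemma 2, is also an established technique (Gopalan et al. 2011; Halman et al. 2014).

Hardness proofs for unobservable Markov decision processes let a hidden random state select a clause while the plan supplies an assignment (Papadimitriou & Tsitsiklis 1987). Lusena, Goldsmith, and Mundhenk (2001) amplify this construction by repetition. Our tests borrow both ideas. Those reductions send failures to a common error state, which does not preserve order. We use a one-slot delay instead, and conceal it with noise, measured by the classical Hellinger affinity.

Against this background, the contributions of this paper are the subexponential bound obtained by spacing the pruning steps, and the consistent networks that prove this bound optimal.

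## 8 DISCUSSION AND EXTENSIONS

Since $T$ enters the exponent only through its logarithm, the algorithm extends to continuous time. Suppose that times are nonnegative, that objectives are constant from a horizon $H$ onward, and that every $A_e(t)$ has density at most $\Gamma$. The shifted exponential arrival times in the bus model of Wellman, Ford, and Larson have bounded densities.

Cap times at $H$, and take a uniform grid on $[0,H]$ with $T=\lceil2n\rho\Gamma H/\varepsilon\rceil+1$ points. Prune only at checkpoints, and test (3) only on the grid. The path count in Theorem 1 is unchanged, since its proof uses no other pruning.

For accuracy, let $z<H$, and let $z'$ be the last grid point at or before $z$. Every nonempty path has $F_P(z)-F_P(z')\le\delta/\rho$. Hence

$$\alpha_P(z)\le(1+\delta)\alpha_P(z')\qquad\text{and}\qquad\beta_P(z')\le(1+\delta)\beta_P(z).$$

By monotonicity, (3) on the grid with factor $1+\delta$ implies (3) everywhere with factor $(1+\delta)^2$. Integrating over the level sets of a monotone objective gives the corresponding covering relation. The returned route is therefore within a factor $(1+\varepsilon)^2$ of optimal. The time per path now depends on the cost of evaluating its distribution function.

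A complete run also handles some criteria other than expectations. For arrival times in $[1,H]$, the conditional value-at-risk at level $\sigma$ is

$$\min_{1\le z\le H}E\left[z+\frac{(X-z)^+}{1-\sigma}\right]$$

(Rockafellar & Uryasev 2002). Each integrand is a $\rho$-cost when $\rho\ge H/(1-\sigma)$. The returned set thus contains a route whose conditional value-at-risk is within a factor $1+\varepsilon$ of the minimum.

Our results concern the worst case, and we have not evaluated PFS-Checkpoint experimentally. The hard networks have travel times that vary sharply from one slot to the next. It remains open which natural restrictions on that variation permit a polynomial-time approximation scheme.
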